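# Zero patterns that force the interior of the completely positive cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dickinson showed that if an entrywise nonnegative matrix $B$ has full row rank and one strictly positive column, then $BB^T$ lies in the interior of the completely positive cone. We ask how far this condition on the supports of the columns can be relaxed. Call a family of supports *forcing* if it can replace the positive column in that theorem. We show that the largest inclusion-minimal forcing family in order $n$ has $\Theta(2^n/\sqrt n)$ members. We also show that recognising forcing families is hard for the universal theory of the reals, even when no support has more than three elements. If no support has more than two, a family is forcing exactly when it covers every pair of indices. As a by-product, it is $\exists\mathbb R$-hard to decide whether a family of two- and three-element sets is the family of supports of the minimal zeros of a copositive matrix.

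**Key words.** Completely positive matrices, Copositive matrices, Zero patterns, Existential theory of the reals.

**AMS subject classifications.** 15A23, 15B48, 05D05, 68Q17.

## 1. Introduction

A symmetric matrix is *completely positive* if it equals $BB^T$ for an entrywise nonnegative $B$. A symmetric matrix $A$ is *copositive* if $x^TAx\ge0$ on the nonnegative orthant. The two classes form mutually dual cones. Throughout, $n\ge2$, and the notation is as follows:

- $[n]=\{1,\dots,n\}$, and $e_1,\dots,e_n$ are the unit vectors;
- $\operatorname{supp}v=\{i\mid v_i\ne0\}$;
- $A_S$ is the principal submatrix of $A$ indexed by $S$;
- $\mathcal S_+$, $\mathcal C$ and $\mathcal C^*$ are the positive semidefinite, copositive and completely positive cones;
- a *zero* of $A\in\mathcal C$ is a nonzero $v\ge0$ with $v^TAv=0$.

Dür and Still [5] described $\operatorname{int}(\mathcal C^*)$ by factors with $n$ linearly independent positive columns. Dickinson [3, Theorem 3.3] proved that one positive column is enough:

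$$B\ge0,\quad \operatorname{rank}B=n,\quad\text{some column of }B\text{ has support }[n]\quad\Longrightarrow\quad BB^T\in\operatorname{int}(\mathcal C^*).\tag{1.1}$$

His closing example is an interior matrix with a factor whose column supports are $\{1,2\},\{1,3\},\{2,3\}$, which (1.1) does not detect. We will see that these supports always give an interior matrix. One may therefore hope for a final version of (1.1), listing all the families of supports that work.

Such a family must cover every pair of indices, since an interior matrix has no zero entry. This is not sufficient. The cyclic shifts of $(1,2,1,0,0)^T$ form a nonsingular matrix $B$ with

$$BB^T=\begin{pmatrix}6&4&1&1&4\\4&6&4&1&1\\1&4&6&4&1\\1&1&4&6&4\\4&1&1&4&6\end{pmatrix}.$$

This matrix is on the boundary, because it is orthogonal to the copositive Horn matrix, the circulant with first row $(1,-1,1,1,-1)$.

In this paper we give two lower bounds for any final version of (1.1). The first concerns its size. Criterion (1.1) inspects one support. In Section 3 we show that there are valid criteria which inspect $\Omega(2^n/\sqrt n)$ supports, none of which can be omitted, and that this order is the largest possible. The second concerns its complexity. In Section 4 we show that deciding whether a proposed criterion is valid is $\forall\mathbb R$-hard, already for supports of size at most three. Here $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems reducible in polynomial time to the solvability of real polynomial equations and inequalities, and $\forall\mathbb R$ is the class of their complements; see [17].

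The closest earlier work is that of Hildebrand. He gave necessary conditions on the supports of the minimal zeros of a copositive matrix [7], and constructed copositive matrices with circulant families of supports [8]. We use a result from each paper. The supports arising from extreme copositive matrices have been classified in orders five and six [6, 1], and Pfeffer and Samper [16] studied zero patterns of factors in order five. Zhou and Fan [18] gave a semidefinite algorithm for testing interiority. Membership in $\mathcal C^*$ is NP-hard [4], and a constrained nonnegative Gram factorisation problem is $\exists\mathbb R$-complete [11]. The inputs in those problems are numerical, whereas ours is only a family of sets. We are not aware of earlier bounds for the two questions studied here.

## 2. Supports of zeros and forcing patterns

**Definition 2.1.** A *pattern* is a family $\mathcal F$ of nonempty subsets of $[n]$. A matrix $B\ge0$ with $n$ rows *contains* $\mathcal F$ if every member of $\mathcal F$ is the support of a column of $B$. The pattern is *forcing* if $BB^T\in\operatorname{int}(\mathcal C^*)$ for every $B\ge0$ of rank $n$ that contains it. It is *minimal forcing* if, in addition, no proper subfamily is forcing. For $A\in\mathcal C$, we write $\Sigma(A)$ for the family of supports of the zeros of $A$.

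Thus (1.1) says that $\{[n]\}$ is forcing. By duality [3, Theorem 3.2], for $B\ge0$ we have

$$BB^T\in\operatorname{bd}(\mathcal C^*)\iff\text{some }A\in\mathcal C\setminus\{0\}\text{ has }b^TAb=0\text{ for every column }b\text{ of }B.\tag{2.1}$$

We need two further known facts. The first is Diananda's lemma [2], [3, Theorem 2.2], applied to a principal submatrix.

**Lemma 2.2.** *Let $A\in\mathcal C$. Then $S\in\Sigma(A)$ if and only if $A_S$ is positive semidefinite and has a strictly positive kernel vector. Equivalently, $A_S$ is the Gram matrix of vectors $v_i$, $i\in S$, with $\sum u_iv_i=0$ for some numbers $u_i>0$.*

**Lemma 2.3** ([7, Lemma 4.3]). *If $A\in\mathcal C$ and $w$ is orthogonal to all zeros of $A$, then $A-\varepsilon ww^T\in\mathcal C$ for some $\varepsilon>0$.*

These allow us to remove the factor $B$ from the problem.

**Theorem 2.4.** *A pattern $\mathcal F$ is forcing if and only if every $A\in\mathcal C$ with $\mathcal F\subseteq\Sigma(A)$ is positive semidefinite.*

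*Proof.* Suppose that all such $A$ are positive semidefinite, and let $B\ge0$ have rank $n$ and contain $\mathcal F$. A matrix $A$ as in (2.1) would be positive semidefinite, so $AB=0$ and $A=0$. Hence $BB^T$ is interior.

Conversely, let $A\in\mathcal C\setminus\mathcal S_+$ with $\mathcal F\subseteq\Sigma(A)$. The set of $P\in\mathcal S_+$ with $A-P\in\mathcal C$ is compact, since $P_{ii}\le A_{ii}$. Choose such a $P$ of largest trace and put $A'=A-P$. Then $A'\ne0$, every zero of $A$ is a zero of $A'$, and the zeros of $A'$ span $\mathbb R^n$ by Lemma 2.3. We can therefore form, from zeros of $A'$, a matrix $B$ of rank $n$ containing $\mathcal F$. By (2.1), $BB^T$ is on the boundary. ∎

**Corollary 2.5.** *In a forcing pattern, every pair of indices lies in some member. For patterns whose members have at most two elements, this condition is also sufficient.*

*Proof.* If $\{i,j\}$ lies in no member, apply Theorem 2.4 to $e_ie_j^T+e_je_i^T$.

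For the second statement, the case $n=2$ is (1.1). Let $n\ge3$ and suppose that $\Sigma(A)$ contains all pairs. By Lemma 2.2, $A_{ij}=-\sqrt{A_{ii}A_{jj}}$ for $i\ne j$, and the diagonal entries are either all zero or all positive. In the second case, scaling the diagonal to $1$ gives a $3\times3$ principal submatrix with entry sum $-3$, contradicting copositivity. So $A=0$. ∎

## 3. The size of a minimal forcing pattern

Let $\mu(n)$ be the largest number of members of a minimal forcing pattern on $[n]$.

For one fixed factor $B$ of an interior matrix, at most $n(n+1)/2$ columns are needed to certify interiority: by (2.1), it suffices to keep columns $b$ whose products $bb^T$ have the same linear span as all of them. For a pattern, the columns that matter can change with the entries of $B$, and $\mu(n)$ turns out to be much larger.

We begin with the upper bound. The counting is a chain argument, of the kind used for union-free families [10].

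**Theorem 3.1.** *We have*

$$\mu(n)\le5\binom n{\lfloor n/2\rfloor}+\sum_{s<n/4}\binom ns.$$

*Proof.* Let $\mathcal F$ be minimal forcing. By Sperner's theorem, at most $\binom n{\lfloor n/2\rfloor}$ of its members are maximal under inclusion.

Let $S\in\mathcal F$ be any other member. By Theorem 2.4, there is an $A\in\mathcal C$ with $\mathcal F\setminus\{S\}\subseteq\Sigma(A)$ and $S\notin\Sigma(A)$. Since $S$ lies in a larger member, $A_S$ is positive semidefinite. The zeros of $A$ supported within $S$ are thus kernel vectors of $A_S$, and are closed under addition. It follows that $S$ is not a union of smaller members of $\mathcal F$. Choose $p(S)\in S$ lying in no member of $\mathcal F$ properly contained in $S$.

Put $t=\lceil n/4\rceil$ and order $[n]$ uniformly at random. For a non-maximal $S\in\mathcal F$ with $|S|\ge t$, consider the event that the first $|S|$ elements form $S$ and that $p(S)$ is among the first $t$. Its probability is

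$$\frac t{|S|}\binom n{|S|}^{-1}\ge\frac14\binom n{\lfloor n/2\rfloor}^{-1}.$$

If the events for two different sets both occurred, the sets would be nested, say $S'\subsetneq S$, with $p(S)\in S'$. So the events are disjoint, and there are at most $4\binom n{\lfloor n/2\rfloor}$ of them. The remaining members have fewer than $n/4$ elements. ∎

For the lower bound we start from a small matrix, whose existence is due to Hildebrand.

**Lemma 3.2** ([8]). *For each $m\ge5$ there is a copositive $m\times m$ matrix, not positive semidefinite, which has a zero supported on each of the $m$ cyclic intervals of length $m-2$.*

Three indices meet at most six cyclically consecutive pairs. So for $m\ge7$, every triple of indices lies in one of these intervals.

We combine this matrix with a classical fact: every two-colouring of a set of size $2r-1$ has a monochromatic $r$-subset, but any one $r$-subset can be made the only monochromatic one.

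**Theorem 3.3.** *For $n\ge10$ we have*

$$\mu(n)\ge\binom{n-8}{\lfloor(n-8)/2\rfloor}.$$

*Proof.* Write $n=m+2r-1$ with $m\in\{7,8\}$ and $r\ge2$. Let $P=[n]\setminus[m]$.

Consider the copositive $m\times m$ matrices that are not positive semidefinite and whose zero supports cover every triple. By Lemma 3.2 there is at least one. Choose one, $A^0$, for which $\mathcal B=\Sigma(A^0)$ is maximal under inclusion. Then

$$\text{every copositive }m\times m\text{ matrix }A'\text{ with }\Sigma(A')\supsetneq\mathcal B\text{ is positive semidefinite.}\tag{3.1}$$

Since $\mathcal B$ covers all pairs and $A^0\ne0$, Lemma 2.2 shows that $A^0_{ii}>0$ for some $i$. Take $T\in\mathcal B$ containing $i$. The cone of nonnegative kernel vectors of $A^0_T$ is generated by its vectors of minimal support, so some minimal member $J$ of $\mathcal B$ contains $i$. As $A^0_{ii}>0$, we have $|J|\ge2$. Fix distinct $a,b\in J$ and put $O=J\setminus\{a,b\}$.

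Let $\mathcal F$ consist of the following sets:

1. the members of $\mathcal B$;
2. $T\cup P$, for each $T\in\mathcal B$ containing $a$ and $b$;
3. $O\cup P\cup\{a\}$;
4. $O\cup S$, for each $S\subset P$ with $|S|=r$.

*The pattern $\mathcal F$ is forcing.* Let $A\in\mathcal C$ with $\mathcal F\subseteq\Sigma(A)$. As $J\cup P$ is a set of type 2, $A_{J\cup P}$ is the Gram matrix of some vectors $v_i$. Put $W=\operatorname{span}\{v_o\mid o\in O\}$.

Suppose that $v_p\notin W$ for some $p\in P$. Choose $c\perp W$ so that the numbers $\langle c,v_p\rangle$, $p\in P$, are not all zero. Replacing $c$ by $-c$ if necessary, at least as many of them are positive as negative. Then there is an $r$-subset $S\subset P$ on which they are nonnegative and not all zero. No positive combination of the vectors indexed by $O\cup S$ can vanish, which contradicts type 4. Hence $v_p\in W$ for all $p\in P$, and type 3 now gives $v_a\in W$.

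So $A_J$ has a kernel vector $y$ with $y_a=1$ and $y_b=0$. Let $w$ be a zero of $A$ with support $J$, and take the largest $t$ with $w-ty\ge0$. Then $w-ty$ is a zero whose support contains $b$ and is properly contained in $J$. This support is not in $\mathcal B$, so $A_{[m]}$ is positive semidefinite by (3.1).

Both $A_{[m]}$ and $A_{J\cup P}$ are positive semidefinite, so $Aw=0$. Given $k\in[m]$, choose $T\in\mathcal B$ containing $a,b,k$. Adding $w$ to a zero with support $T\cup P$ gives a zero with support $J\cup T\cup P$. Therefore $A_{J\cup T\cup P}$ is positive semidefinite.

For $p\in P$, write $v_p=\sum_{o\in O}c_ov_o$ and put $y^p=e_p-\sum_{o\in O}c_oe_o$. Then $(y^p)^TAy^p=0$, so $Ay^p$ vanishes on $J\cup T\cup P$. As $k$ was arbitrary, $Ay^p=0$. Every vector is a vector supported on $[m]$ plus a combination of the $y^p$, and hence $A\in\mathcal S_+$. Theorem 2.4 shows that $\mathcal F$ is forcing.

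*No set of type 4 can be omitted.* Fix an $r$-subset $S_0\subset P$. Let $\varphi:[n]\to[m]$ be the identity on $[m]$, send $S_0$ to $a$, and send $P\setminus S_0$ to $b$. The matrix with entries $A_{ij}=A^0_{\varphi(i)\varphi(j)}$ is copositive and not positive semidefinite. A set $U$ belongs to $\Sigma(A)$ exactly when $\varphi(U)\in\mathcal B$.

This holds for the sets of types 1, 2 and 3. Every $r$-subset $S\ne S_0$ of $P$ meets both $S_0$ and $P\setminus S_0$, so $\varphi(O\cup S)=J\in\mathcal B$. By Theorem 2.4, $\mathcal F\setminus\{O\cup S_0\}$ is not forcing.

Thus a minimal forcing subfamily of $\mathcal F$ contains all $\binom{2r-1}r$ sets of type 4. Since $2r-1\ge n-8$, the bound follows. ∎

The sum in Theorem 3.1 is $O(2^{0.82n})$, so the two bounds have the same order.

**Corollary 3.4.** *We have $\mu(n)=\Theta(2^n/\sqrt n)$.*

## 4. Recognising forcing patterns

We now show that the simple test in Corollary 2.5 has no efficient counterpart for supports of size three, unless $\mathrm P=\exists\mathbb R$.

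As in [6, 7], it is convenient to describe entries by angles. For $t\in[-1,1]$, put $\theta(t)=\arccos(-t)$. This function is increasing, and $\theta(-t)=\pi-\theta(t)$.

**Lemma 4.1.** *Let $M$ be a symmetric $3\times3$ matrix with unit diagonal, and put $r=M_{12}$, $s=M_{13}$, $t=M_{23}$.*

1. *$M$ is positive semidefinite with a strictly positive kernel vector if and only if $r,s,t\in[-1,1]$ and the angles $\theta(r),\theta(s),\theta(t)$ are either positive with sum $\pi$, or equal to $0,0,\pi$ in some order. In particular, this implies $r+s\le0$.*
2. *Let $t=-1$. If $M$ is copositive, then $r+s\ge0$. If $r+s>0$ and $|r|<1$, then $M$ is copositive and its zeros are the positive multiples of $e_2+e_3$.*

*Proof.* Three unit vectors have a positive dependency in two situations. Either they lie on a line and are not all equal, or they span a plane and their pairwise angles are less than $\pi$ and sum to $2\pi$. These angles are $\pi-\theta(r)$, $\pi-\theta(s)$ and $\pi-\theta(t)$, which proves part 1.

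For part 2, the form takes the value $2\varepsilon(r+s)+\varepsilon^2$ at $(\varepsilon,1,1)$, which gives the first claim. For the second, take independent unit vectors $v,v'$ with inner product $r$. Then

$$x^TMx=\|x_1v+(x_2-x_3)v'\|^2+2(r+s)x_1x_3.\qquad∎$$

The next lemma is the argument of Motzkin and Straus [15]; compare Hoffman and Pereira [9].

**Lemma 4.2.** *Let $A$ be symmetric with unit diagonal, and let $G$ be a graph such that $A_{ij}=1$ for all non-adjacent $i\ne j$. If $A_K$ is copositive for every clique $K$ of $G$, then $A$ is copositive and every minimal member of $\Sigma(A)$ is a clique.*

*Proof.* If $A_{ij}=1$, then $x^TAx$ is affine in the direction $e_i-e_j$. A minimiser on the standard simplex whose support contains $i$ and $j$ can therefore be moved to a minimiser with smaller support. So minimisers of minimal support are supported on cliques. ∎

We pass through an intermediate problem.

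**Definition 4.3.** A *system* has variables $x_1,\dots,x_p$, where $p\ge2$, and a list of cells. A *literal* is an expression $\pm x_j$. A *matrix cell* is a symmetric matrix with unit diagonal whose other entries are literals. A *pair cell* is an ordered pair $(a,b)$ of literals.

- A *strict solution* is an $x\in(-1,1)^p$ for which every matrix cell is positive definite, and every pair cell has $a<0$ and $b<2a^2-1$.
- A *weak solution* is an $x\in[-1,1]^p$ for which every matrix cell is copositive, and every pair cell has $a<0$ and $b\le2a^2-1$.

**Lemma 4.4.** *From a system one can compute in polynomial time an integer $n$ and patterns $\mathcal F_0\subseteq\mathcal F$ on $[n]$, with members of size two or three, such that $\mathcal F$ covers all pairs and the following hold.*

1. *Every nonzero $A\in\mathcal C$ with $\mathcal F\subseteq\Sigma(A)$ has positive diagonal.*
2. *If some $A\in\mathcal C$ with positive diagonal has $\mathcal F_0\subseteq\Sigma(A)$, then the system has a weak solution.*
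3. *If the system has a strict solution, then there is an $A\in\mathcal C$ with unit diagonal and $\mathcal F\subseteq\Sigma(A)$, such that $\mathcal F_0$ is the family of minimal members of $\Sigma(A)$. The vectors $e_i+e_j$ with $\{i,j\}\in\mathcal F_0$ are zeros of $A$ and span $\mathbb R^n$.*

*Proof.* We build the index set in three stages, together with a graph $G$ on it.

*Blocks.* Take pairwise disjoint sets, called blocks, and make each a clique of $G$.

- For each variable, take a triple with one marked pair.
- For each pair cell $(a,b)$, take a triple whose three pairs are labelled $a,a,b$.
- For each matrix cell, take a set indexing its rows, with each pair labelled by the corresponding entry.

Put the triples of the first two kinds in $\mathcal F_0$.

*Wires.* For each labelled pair $f$, with label $\ell=\pm x_j$, take a sequence $i_0,\dots,i_{L+1}$. Here $L=4$ if $\ell=x_j$ and $L=5$ if $\ell=-x_j$. The pair $\{i_0,i_1\}$ is the marked pair of $x_j$, the pair $\{i_L,i_{L+1}\}$ is $f$, and the other indices are new.

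For $1\le t\le L$, make $\{i_{t-1},i_t,i_{t+1}\}$ a triangle of $G$, with *chord* $\{i_{t-1},i_{t+1}\}$. The triangles of the wire are alternately *full* and *hollow*. The last one is full if $f$ belongs to a matrix cell, and hollow if $f$ belongs to a pair cell. Put every full triangle in $\mathcal F_0$, and also the chord of every hollow triangle.

Let $V$ be the set of indices so far, so that $|V|\ge6$. Every edge of $G$ lies in a member of $\mathcal F_0$. Since $L\ge4$, every edge of a wire other than its two end pairs contains a new index. So no edge joins two different blocks, and every clique of $G$ lies in a block or in one triangle of a wire.

*Links.* Let $\mathcal Q$ consist of the singletons of $V$ and the non-adjacent pairs in $V$. Add indices $g_k$ for $k\in V$ and $h_Q$ for $Q\in\mathcal Q$. Add the following pairs, called links, to both $G$ and $\mathcal F_0$:

$$\{k,g_k\},\qquad\{k,h_Q\}\ \text{ for }k\in Q,\qquad\{g_k,h_Q\}\ \text{ for }k\notin Q.$$

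The neighbours of each added index are pairwise non-adjacent, so the only new cliques of size at least two are the links. The links form a connected graph on all the indices. For distinct $k,l,l'\in V$, this graph contains the 5-cycle $k,g_k,h_{\{l\}},g_{l'},h_{\{k\}}$. Hence the vectors $e_i+e_j$, taken over the links, span $\mathbb R^n$.

Any two indices that are non-adjacent in $G$ are linked to a common index:

| non-adjacent indices | common index |
|---|---|
| $k,l\in V$ | $h_{\{k,l\}}$ |
| $k,g_l$ with $l\ne k$ | $h_{\{k\}}$ |
| $k,h_Q$ with $k\notin Q$ | $g_k$ |
| $g_k,h_Q$ with $k\in Q$ | $k$ |
| $g_k,g_l$ | $h_{\{l'\}}$ with $l'\ne k,l$ |
| $h_Q,h_{Q'}$ | $g_k$ with $k\notin Q\cup Q'$ |

Obtain $\mathcal F$ from $\mathcal F_0$ by adding one such triple for each non-adjacent pair. Then $\mathcal F$ covers all pairs.

*Proof of 1.* By Lemma 2.2, the two diagonal entries on a link are both zero or both positive. By connectivity, the whole diagonal is zero or positive. If it is zero, then $A=0$, because every entry lies in a positive semidefinite principal submatrix.

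*Proof of 2.* A positive diagonal scaling preserves copositivity and $\Sigma(A)$, so assume that $A$ has unit diagonal. The pairs in $\mathcal F_0$ then have entry $-1$. Let $x_j\in[-1,1]$ be the entry on the marked pair of the $j$th variable.

Along a wire, put $c_t=A_{i_ti_{t+1}}$ and $d_t=(-1)^{L-t}c_t$. Then $d_0=\ell$, and $d_L$ is the entry on $f$. By Lemma 4.1,

$$c_{t-1}+c_t\le0\ \text{ if triangle }t\text{ is full},\qquad c_{t-1}+c_t\ge0\ \text{ if it is hollow}.\tag{4.1}$$

This says that $(d_t)$ is nonincreasing if the last triangle is full, and nondecreasing if it is hollow.

Consequently each matrix cell, evaluated at $x$, is entrywise at least the corresponding block of $A$, and so is copositive.

For a pair cell $(a,b)$, the entries of the block are at least $a,a,b$. By Lemma 4.1 we get $2\theta(a)+\theta(b)\le\pi$. If $a\ge0$, the angles of the block would be $\pi/2,\pi/2,0$, which that lemma excludes. Hence $a<0$ and $b\le\cos2\theta(a)=2a^2-1$.

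*Proof of 3.* Let $x$ be a strict solution. Give $A$ unit diagonal, entry $1$ on the non-adjacent pairs of $G$, and entry $-1$ on the pairs in $\mathcal F_0$. Fill in the blocks as follows.

- In a variable block, put $x_j$ on the marked pair, and give each of the other two pairs the angle $(\pi-\theta(x_j))/2$.
- For a pair cell we have $2\theta(a)+\theta(b)<\pi$. Increase each of the three angles so that their sum becomes $\pi$.
- For a matrix cell, decrease every off-diagonal entry slightly, keeping the entries in $(-1,1)$ and the matrix positive definite.

On each wire, $d_0$ and $d_L$ are now fixed, and we define the other $d_t$ by linear interpolation. All $c_t$ then lie in $(-1,1)$, and the inequalities (4.1) are strict. In a full triangle we have $\theta(c_{t-1})+\theta(c_t)<\pi$, and we choose the entry on the chord to make the angle sum $\pi$.

By Lemma 4.1, $A$ is copositive on every clique of $G$, and the zero supports inside cliques are exactly the members of $\mathcal F_0$. None of these contains another. By Lemma 4.2, $A\in\mathcal C$ and $\mathcal F_0$ is the family of minimal members of $\Sigma(A)$. Each triple in $\mathcal F\setminus\mathcal F_0$ has angles $0,0,\pi$, and so also belongs to $\Sigma(A)$. ∎

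It remains to express arithmetic by systems. The idea of combining addition with one convex and one concave constraint is taken from Miltzow and Schmiermann [13]. Here matrix cells provide addition and the convex constraint, and pair cells provide the concave one.

**Lemma 4.5.** *Let $q_1,\dots,q_r$ be quadratic forms in variables $\xi$, with coefficients in $\{0,\pm1\}$. One can compute in polynomial time a system with the following properties. If some $\xi$ makes every $q_i$ positive, then the system has a strict solution. Otherwise it has no weak solution.*

*Proof.* We use two kinds of matrix cell.

The cell $C(a;\alpha_1,\dots,\alpha_k)$ is the symmetric circulant of order $2k+3$ with entry $a$ at cyclic distance $1$ and entry $\alpha_i$ at distance $i+1$. The all-ones vector is an eigenvector, with eigenvalue $1+2a+2\sum\alpha_i$. So copositivity implies

$$a+\sum_i\alpha_i\ge-\tfrac12.\tag{4.2}$$

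At the point $(-\frac12;0,\dots,0)$, the other eigenvalues are $1-\cos(2\pi j/(2k+3))>0$. Near this point, the cell is therefore positive definite whenever (4.2) is strict.

The cell $H(a;\alpha,\beta,\omega)$ is indexed by $\mathbb Z/6\mathbb Z$. It has entry $a$ at distance $1$, entry $\omega$ at distance $3$, entry $\alpha$ between distinct even indices, and entry $\beta$ between distinct odd indices. The vectors equal to $\sigma$ on the even indices and $\tau$ on the odd ones form an invariant subspace. On it, the quadratic form is

$$3\left[(1+2\alpha)\sigma^2+2(2a+\omega)\sigma\tau+(1+2\beta)\tau^2\right].\tag{4.3}$$

At the point $(-\frac12;0,0,0)$, the eigenvalues on the orthogonal complement are $\frac12$ and $\frac32$. Near this point, the cell is therefore positive definite whenever $(1+2\alpha)(1+2\beta)>(2a+\omega)^2$.

Put $\gamma(s)=2s^2-2s$. The identity

$$4\xi_j\xi_k=\gamma(\xi_j+\xi_k)-\gamma(\xi_j)-\gamma(\xi_k)$$

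lets us write

$$4q_i=\sum_{s\in I_i^+}\gamma(s)-\sum_{s\in I_i^-}\gamma(s),$$

where $I_i^\pm$ are lists of linear forms, each of the shape $\xi_j$ or $\xi_j+\xi_k$.

The variables of the system are $\xi$, three variables $\kappa,u,\rho$, and five variables $w_s^-,w_s^+,a_s,b_s,\omega_s$ for each linear form $s$ that occurs. In the arguments of $C$, a linear form stands for the list of its one or two literals. The cells are:

- the pair cells $(\kappa,\kappa)$ and $(-u,\rho)$;
- for each $s$, the cells $C(a_s;-s)$ and $C(b_s;-w_s^-)$, and the pair cell $(a_s,b_s)$;
- for each $s$, the cells $C(\kappa;s,s,-\omega_s)$ and $H(\kappa;w_s^+,-u,\omega_s)$;
- for each $i$, the cell $C\big(\kappa;(w_s^-)_{s\in I_i^+},(-w_s^+)_{s\in I_i^-},-u\big)$.

Consider a weak solution. The first two cells give $\kappa\le-\frac12$ and $u>0$. The next group gives $s-\frac12\le a_s<0$ and

$$w_s^-\le b_s+\tfrac12\le2a_s^2-\tfrac12\le2\left(s-\tfrac12\right)^2-\tfrac12=\gamma(s).$$

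The third group gives $\omega_s\le2s$. Taking $\sigma=1$ and $\tau=1-2s>0$ in (4.3), we obtain

$$0\le1+2w_s^++2(2\kappa+\omega_s)\tau+(1-2u)\tau^2\le1+2w_s^+-\tau^2.$$

Thus $w_s^+\ge\gamma(s)$. The last group now yields

$$4q_i(\xi)\ge\sum_{s\in I_i^+}w_s^--\sum_{s\in I_i^-}w_s^+\ge u>0.$$

Conversely, suppose that all $q_i(\xi)>0$. By homogeneity, $\xi$ may be taken as small as we wish. Make the following choices in order.

1. Choose $w_s^-<\gamma(s)<w_s^+$ so close to $\gamma(s)$ that $\sum_{I_i^+}w_s^--\sum_{I_i^-}w_s^+>0$ for every $i$.
2. Choose $a_s$ slightly above $s-\frac12$ and $b_s$ slightly above $w_s^--\frac12$, so that $a_s<0$ and $b_s<2a_s^2-1$.
3. Choose $\omega_s$ slightly below $2s$, so that $1+2w_s^+>(1-\omega_s)^2$.
4. Choose $u>0$ and $\kappa<-\frac12$ so close to $0$ and $-\frac12$ that (4.2) is strict for every cell $C$, and $(1+2w_s^+)(1-2u)>(2\kappa+\omega_s)^2$ for every $s$.
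5. Choose $\rho\in(-1,2u^2-1)$.

Every matrix cell is then close to its base point, and so is positive definite. The pair cells hold strictly. This is a strict solution. ∎

We can now apply Mnëv's theorem on order types [14], in the following form; see [12] for a proof. Given signs $\epsilon_{ijk}\in\{\pm1\}$ for all $i<j<k$, it is $\exists\mathbb R$-complete to decide whether there are points $p_i\in\mathbb R^2$ with

$$\epsilon_{ijk}\det(p_j-p_i,\;p_k-p_i)>0\qquad\text{for all }i<j<k.\tag{4.4}$$

The left-hand sides are quadratic forms in the coordinates, with coefficients in $\{0,\pm1\}$.

**Theorem 4.6.** *Deciding whether a pattern with members of size at most three is forcing is $\forall\mathbb R$-hard. This remains true for patterns $\mathcal F$ promised to satisfy one of the following:*

1. *every $B\ge0$ containing $\mathcal F$ has $BB^T\in\operatorname{int}(\mathcal C^*)$;*
2. *there is a $B\ge0$, with exactly one column for each member of $\mathcal F$ and with that member as its support, such that $BB^T$ is nonsingular, entrywise positive and on the boundary of $\mathcal C^*$.*

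*Proof.* Apply Lemmas 4.5 and 4.4 to an instance of (4.4).

If the instance is unsolvable, the system has no weak solution. By parts 1 and 2 of Lemma 4.4, no nonzero $A\in\mathcal C$ has $\mathcal F\subseteq\Sigma(A)$. By (2.1), the first alternative holds, and $\mathcal F$ is forcing.

If the instance is solvable, take $A$ from part 3 of Lemma 4.4. Form $B$ from one zero of $A$ for each member of $\mathcal F$. The columns with two-element supports span $\mathbb R^n$, and $BB^T$ is entrywise positive because $\mathcal F$ covers all pairs. By (2.1), the second alternative holds, and $\mathcal F$ is not forcing. ∎

The same construction applies to the families studied in [7], where a zero is called *minimal* if its support is a minimal member of $\Sigma(A)$.

**Corollary 4.7.** *It is $\exists\mathbb R$-hard to decide whether a given family of two- and three-element sets is the family of supports of the minimal zeros of some copositive matrix.*

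*Proof.* Use the family $\mathcal F_0$. If (4.4) is solvable, part 3 of Lemma 4.4 provides the matrix. Conversely, such a matrix has no zero with a one-element support, so its diagonal is positive. Part 2 of Lemma 4.4 gives a weak solution, and (4.4) is solvable by Lemma 4.5. ∎

Theorem 4.6 and Corollary 4.7 assert hardness only. We do not claim that the problems belong to $\forall\mathbb R$ and $\exists\mathbb R$, since their natural formulations include a test of copositivity.

The hard patterns have few nonzero entries in each column, while (1.1) concerns a column with no zero entries. We leave open whether recognising forcing patterns is $\forall\mathbb R$-hard when each column has a bounded number of zero entries.
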